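# The Price of Feedback in Agent Behavior Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms learn to predict their agents from logs that their own feedback has shaped. Tian et al. (2014) proved generalization bounds for this problem whose constants are mixing parameters of the entire system. We determine how far those constants can be reduced. Suppose that there are $N$ agents with $n$ behaviors each, that an agent receiving random feedback mixes within $\tau$ rounds, and that every feedback value has conditional probability at least $\alpha$. We prove that the system mixes within $\tau\alpha^{-O(Nn^2)}$ rounds, however small its transition probabilities are. We then construct systems in which no algorithm can choose between two given predictors, or estimate their risks, from $\tau\alpha^{-\Omega(Nn^2)}$ rounds. The exponent is quadratic in $n$ even for two agents. The upper bound rests on a new perturbation theorem for Markov chains. If an adversary rescales the transition probabilities of an $n$-state chain by factors between $1/c$ and $c$, anew at each step, then the most probable state keeps probability $c^{-O(n^2)}$ at every late time. This exponent is optimal, whereas the classical exponent for a fixed perturbation is linear in $n$.

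## 1 Introduction

Advertisers, crowd workers and app developers adjust their actions after reading the reports that a platform sends them. The reports, in turn, depend on what all the agents have been doing and on which users happened to arrive. A behavior log is therefore one trajectory of a feedback loop. Tian et al. (2014) called the task of learning from such a log *agent behavior prediction* (ABP). They showed that empirical risk minimization (ERM) generalizes once the log is long enough. This paper asks how long it must be.

### 1.1 An Example of Slow Generalization

Imagine advertisers who follow budget cycles of about $n$ days, and who finish a cycle one day early after about $n$ consecutive reports of a certain kind. Neither of two advertisers records the offset between their cycles, but the platform sees it and can restore it through its reports. Moving the offset halfway around the cycle then takes on the order of $n^2$ misleading reports. If many pairs are all steered toward the offset held by the majority, changing that majority takes on the order of $Nn^2$ misleading reports. Until this happens, the log shows only one regime of the system. We will make this example exact, and prove that nothing substantially worse is possible.

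### 1.2 Sample Complexity for ABP

Tian et al. assume that the agents are ergodic under every fixed feedback, and that every feedback can occur. Their convergence bound involves an integer $N_0$ for which the $N_0$-step transition matrix of the whole system is positive, and the smallest entry $\delta$ of that matrix. Their uniform bound involves the $\beta$-mixing rate of the whole system.

These quantities do not tell us what feedback costs. The constant $\delta$ can be arbitrarily small even when the agents ignore the platform and act independently in each round, since one rare behavior suffices. The $\beta$-mixing rate is not bounded in terms of the individual agents. We seek the best bound that uses only the size of the system, the mixing time of a single agent, and the amount of noise in the feedback.

### 1.3 Related Work

Li et al. (2014) extended the analysis of ABP to mechanism learning, with the same kinds of constants. Later work sharpened the role of a *given* mixing time, through concentration inequalities (Paulin 2015), minimax lower bounds (Bresler et al. 2020), and rates in which mixing enters directly only in higher-order terms (Ziemann et al. 2024). These results do not bound the mixing time that a feedback loop creates.

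The closest results concern relative perturbations. Changing the transition probabilities of an $n$-state chain by factors between $1/c$ and $c$ changes its stationary probabilities by at most a factor $c^{O(n)}$ (O'Cinneide 1993; see Thiede, Van Koten, and Weare 2015 for refinements). Absorption probabilities and discounted values obey similar bounds (Freidlin and Wentzell 1984; Solan 2003). Applied to all $n^N$ behavior profiles, these bounds are doubly exponential in $N$. Applied to one agent, they do not control its state at a prescribed time, because the other agents make the perturbation depend on time.

Saloff-Coste and Zúñiga (2010, Problem 4.1) ask for quantitative results on time-dependent perturbations. The general bound they record (Proposition 2.13) requires laziness and a lower bound on the transition probabilities. Time-dependent control of simple random walks on undirected graphs is studied by Haslegrave, Sauerwald, and Sylvester (2020). We know of no earlier result that identifies the exponent for arbitrary kernels.

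Our proofs borrow several ideas. Organizing a chain by time scales goes back to Freidlin and Wentzell (1984). Our agents elaborate Wielandt's (1950) graph, which has two cycles of consecutive lengths. Protecting a bit by majority restoration is due to von Neumann (1956).

### 1.4 Our Results

First, we prove a perturbation bound with exponent $O(n^2)$ that holds at a prescribed time, against perturbations that may depend on the whole past (Theorem 3.1). It requires no reversibility, no laziness, and no lower bound on positive transition probabilities.

Second, we deduce that every ABP system mixes within $\tau\alpha^{-O(Nn^2)}$ rounds. This gives generalization bounds free of $N_0$ and $\delta$ (Theorem 3.8).

Third, we prove a matching lower bound for every method of model selection or risk estimation (Theorem 4.1). It uses identical agents, binary feedback, and two predictors. Thus, for $N\ge2$, $n\ge600$, $\alpha\le1/8$ and $\tau\ge2^n$, the worst-case mixing time and the worst-case sample complexity of choosing between two predictors at small constant error are both
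$$\tau\,\alpha^{-\Theta(Nn^2)}.$$
We have not optimized the numerical constants.

## 2 Agent Behavior Prediction with Noisy Feedback

This section recalls the model of Tian et al. and quantifies its two assumptions.

### 2.1 Agent Behaviors: Open Loop and Closed Loop

Each of $N$ agents has a behavior in a set $\mathbb B$ of size $n\ge2$, and receives feedback in a finite set $\mathbb H$ of size at least two. In round $t$ the behavior profile is $b_t\in\mathbb B^N$. The feedback is $h_t=\eta(u_t,b_t)\in\mathbb H^N$, where the users $u_t$ are i.i.d. Given the feedback and the past, the agents move independently. Agent $i$ uses the transition matrix $M^i_k$ when $h_t^i=k$. The assumptions are:

- **(A.1)** Every $M^i_k$ is irreducible and aperiodic. Equivalently, so is the joint matrix under each fixed feedback profile.
- **(A.2)** $P(\eta(u,b)=h)>0$ for all $b\in\mathbb B^N$ and $h\in\mathbb H^N$.

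Under (A.2), there is $\alpha\in(0,1/|\mathbb H|]$ such that
$$P\big(h_t^i=k\mid b_t,\ (h_t^{i'})_{i'\ne i}\big)\ge\alpha\qquad\text{for all }i\text{ and }k. \tag{1}$$

The *open-loop* matrix of agent $i$ is $K_i=|\mathbb H|^{-1}\sum_kM^i_k$. It describes the agent under uniformly random feedback. The mixing time of a chain is the first time at which its law is within total variation distance $1/4$ of stationarity from every start. After $\ell$ mixing times the distance is at most $2^{-\ell}$.

We write $\mathcal S(N,n,\alpha,\tau)$ for the systems that satisfy (A.1), (A.2) and (1), and in which every $K_i$ has mixing time at most the integer $\tau$. Every system considered by Tian et al. belongs to such a class. The mixing time of the *closed-loop* chain $\{b_t\}$ is denoted by $t_{\rm mix}$.

### 2.2 Learning from the Behavior Log

The sample $S$ consists of the triples $z_t=(h_t,b_t,b_{t+1})$, $1\le t\le T$, of the stationary system. Let $\mathcal F$ be a class of predictors $f:\mathbb H^N\times\mathbb B^N\to\mathbb B^N$, and let $l$ be a loss with values in $[0,1]$. The empirical and expected risks are
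$$err_S^T(f)=\frac1T\sum_{t=1}^Tl\big(f(h_t,b_t),b_{t+1}\big),\qquad err_\pi(f)=E\,err_S^T(f).$$

## 3 Upper Bounds for ABP

The main result of this section is Theorem 3.8. We reach it in three steps: (1) decomposing a single chain into nested periodic classes; (2) showing that a perturbed chain descends through these classes on a fixed schedule; (3) combining the agents. Table 1 at the end of the paper collects the notation.

Let $K$ be a transition matrix. A process $\{X_t\}$ adapted to a filtration $\{\mathcal G_t\}$ is a *$c$-perturbation* of $K$ if, for all $t$ and $x'$,
$$c^{-1}K(X_t,x')\le P(X_{t+1}=x'\mid\mathcal G_t)\le c\,K(X_t,x').$$
A $c$-perturbation restarted at a stopping time is again a $c$-perturbation.

**Theorem 3.1 (Perturbation Theorem).** *Let $K$ be irreducible and aperiodic on $n\ge2$ states, with mixing time at most $\tau$. Let $y$ be a state of largest stationary probability, and let $c\ge2$ be an integer. Every $c$-perturbation of $K$, from any start, satisfies*
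$$P(X_t=y)\ge c^{-540n^2}\qquad\text{for all }t\ge c^{40n}\tau.$$

We prepare the proof with two general lemmas. A *race* consists of a set $D$ of states and a marking of some transitions from $D$ as winning or losing, such that all transitions leaving $D$ are marked. The race stops at the time $\sigma$ at which the first marked transition is completed. The first lemma combines the forest formula with dynamic programming, in the spirit of Solan (2003).

**Lemma 3.2.** *Fix a race, a start in $D$, and $\zeta\in(0,1]$. The value of $E[\zeta^\sigma\mathbf 1_{\rm win}]$ for any $c$-perturbation of $K$ is within a factor $c^{2|D|}$ of its value for $K$.*

**Proof.** By monotone convergence we may assume $\zeta<1$. For a time-homogeneous chain, the value is the probability of absorption at "win" when each step is diverted to "lose" with probability $1-\zeta$. The forest formula (Freidlin and Wentzell 1984, Chapter 6, Section 3) expresses this probability as a ratio of two sums of products, each product having exactly $|D|$ transition probabilities as factors. Each factor changes by at most a factor $c$, which proves the claim in this case.

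In general, consider the Bellman operator that minimizes the discounted value at each $x$ over all probability vectors within a factor $c$ of $K(x,\cdot)$. It is a contraction. Its fixed point $v$ is the value of the time-homogeneous chain that uses the minimizers. For any $c$-perturbation, the process equal to $\zeta^tv(X_t)$ before $\sigma$, and to $\zeta^\sigma\mathbf 1_{\rm win}$ from then on, is a bounded submartingale. Hence its value is at least $v(X_0)$. Maximizing gives the other inequality. ∎

**Lemma 3.3.** *Suppose a Markov chain has absorbing states "win" and "lose" and at most $\kappa$ other states. If it wins within $M$ steps with probability at least $1/2$, then from the same start it wins within $\kappa$ steps with probability at least $(8\kappa M)^{-\kappa}$.*

**Proof.** Call a transition light if it has probability below $1/(8\kappa M)$ and does not lead to "lose". The probability of using a light transition in $M$ steps is at most $(\kappa+1)/(8\kappa)\le1/4$. So some winning path has no light transition. Erase its loops. ∎

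### 3.1 Constructing a Hierarchy of Periodic Classes

Until the end of Section 3.2, $\pi$ is the stationary distribution of $K$, so that $\pi(y)\ge1/n$. Put $R=c^{8n}$. We use the elementary estimates
$$64n^6c^{2n}\le R,\qquad 2^{-\lfloor R/(4n)\rfloor}\le R^{-12n}. \tag{2}$$

The *flow* of a transition $(x,x')$ is $\pi(x)K(x,x')$. We need two standard facts about finite irreducible chains (Aldous and Fill 2002, Chapter 2).

- **(F1)** Suppose the chain is back at its starting state at a positive stopping time with finite mean $\mu$. Then the expected number of uses of a transition up to that time is $\mu$ times its flow.
- **(F2)** The mean return time to $x$ is $1/\pi(x)$. Conditioning on the first step shows that the mean hitting time of $x$ from $x'$ is at most the reciprocal of the flow of $(x,x')$.

The flow is a circulation. By repeatedly subtracting a cycle until one of its edges vanishes, write it as a weighted sum of at most $n^2$ simple directed cycles, with loops allowed. For $j\ge1$, let $G_j$ be the component containing $y$ in the union of the cycles of weight at least $R^{-j}$. Some cycle through $y$ has weight at least $n^{-3}$, so $G_1$ exists. The graphs $G_j$ increase with $j$ and are strongly connected.

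Let $V_j$ be the vertex set of $G_j$ and $q_j\le n$ its period. Let $\phi_j:V_j\to\mathbb Z_{q_j}$ be the phase function, which vanishes at $y$ and increases by one along each edge of $G_j$. Define
$$S_j=\phi_j^{-1}(0),\qquad W_j=q_jR^{j-1}.$$
Then $q_{j+1}$ divides $q_j$, and $S_j\subseteq S_{j+1}$.

A transition $(x,x')$ with $x\in V_j$ is *$j$-bad* if $x'\notin V_j$ or $\phi_j(x')\ne\phi_j(x)+1$. A cycle of weight at least $R^{-j}$ that meets $V_j$ lies in $G_j$, and so has no $j$-bad transition. Therefore
$$\text{the total flow of the $j$-bad transitions is at most }n^3R^{-j}. \tag{3}$$

For $q\ge1$, the *$q$-clocked chain* has states $(x,r)$ with $r\in\mathbb Z_q$. Its first coordinate moves by $K$, and its second increases by one in each step. It is irreducible because $K$ is irreducible and aperiodic. Its flows are those of $K$ divided by $q$. We write $o=(y,0)$.

**Lemma 3.4.** *The unperturbed chain has the following properties.*

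*(a) From $x\in V_j$, the mean hitting time of $y$ is at most $nR^j$.*

*(b) For $x\in S_j$ and any $q$, the mean hitting times from $(x,0)$ to $o$ and from $o$ to $(x,0)$ are at most $nq^2R^j$.*

*(c) For $x\in S_j$ and $q\le n$, the probability of making a $(j+1)$-bad transition on the way from $(x,0)$ to $o$ is at most $1/8$.*

**Proof.** Each edge of $G_j$ has flow at least $R^{-j}$. Summing (F2) along a simple path from $y$ to $x$ gives (a).

If $x\in S_j$, then $G_j$ has walks from $x$ to $y$ and from $y$ to $x$ of every sufficiently large length divisible by $q_j$. Choose lengths that are also divisible by $q$, lift the walks to the clocked chain, and erase loops. The resulting paths have fewer than $nq$ edges, each of flow at least $R^{-j}/q$. Now (F2) gives (b).

For (c), assume $x\ne y$ and apply (F1) to the round trip from $(x,0)$ to $o$ and back. By (b) and (3), its expected number of $(j+1)$-bad transitions is at most $2n^3R^j\cdot n^3R^{-j-1}\le1/8$. ∎

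### 3.2 Perturbation Bound

Lemma 3.2 controls events that occur at random times. The next lemma converts these into events at a fixed time.

**Lemma 3.5.** *Let $j\ge5$.*

*(a) A $c$-perturbation started at $y$ makes no $j$-bad transition in its first $W_j$ steps with probability at least $1/2$.*

*(b) Let $1\le\kappa\le2n$. Consider a race for the $q_j$-clocked chain with $|D|\le n\kappa$, in which every winning transition ends at $o$. Suppose the unperturbed chain, started at $(x,0)\in D$, wins within $R^{j-2}$ steps with probability at least $R^{-5\kappa}$. Then every $c$-perturbation started at $x$ satisfies $P(X_{W_j}\in S_j)\ge R^{-6\kappa}$.*

**Proof.** (a) By (F1), (F2) and (3), an unperturbed excursion from $y$ contains a $j$-bad transition with probability at most $n^4R^{-j}$. Apply Lemma 3.2 with $\zeta=1$, where $j$-bad transitions win and all other transitions into $y$ lose. For each perturbed excursion, the conditional probability is then at most $c^{2n}n^4R^{-j}$. At most $W_j\le nR^{j-1}$ excursions begin in the first $W_j$ steps, so (a) follows from (2).

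(b) Take $\zeta=2^{-1/R^{j-2}}$. The unperturbed value of the race is at least $R^{-5\kappa}/2$. By Lemma 3.2, the perturbed value is at least
$$c^{-2n\kappa}R^{-5\kappa}/2\ge4R^{-6\kappa}.$$
Wins after time $R^{j-1}$ contribute at most $2^{-R}\le R^{-6\kappa}$. Thus, with probability at least $2R^{-6\kappa}$, the process is at $y$ at a stopping time $\sigma\le W_j$ divisible by $q_j$. By (a), with conditional probability at least $1/2$ it makes no $j$-bad transition between $\sigma$ and $W_j$. In that case $X_{W_j}$ lies in $V_j$ and has phase $W_j-\sigma\equiv0$. ∎

The following lemma is the core of the proof. It shows that descending one level costs only as much as the hierarchy changes near that level.

**Lemma 3.6.** *For $j\ge5$, let $\kappa_j=|V_{j+2}\setminus V_{j-4}|+q_j/q_{j+2}$. Every $c$-perturbation started at $x\in S_{j+1}$ satisfies $P(X_{W_j}\in S_j)\ge R^{-6\kappa_j}$.*

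**Proof.** For $x=y$, use Lemma 3.5(a). Otherwise, consider the $q_j$-clocked chain and the set
$$D=\{(x',r):x'\in V_{j+2},\ r\equiv\phi_{j+2}(x')\bmod q_{j+2}\}.$$
Let $(j+2)$-bad transitions lose, and let all other transitions into $o$ win. This is a race with $(x,0)\in D$ and $|D|\le nq_j/q_{j+2}\le n\kappa_j$. Also $\kappa_j\le2n$. We verify the remaining hypothesis of Lemma 3.5(b), so the chain is unperturbed from now on.

Call the following states *landmarks*:

- the start $(x,0)$;
- the states $(y,r)\in D$ with $r\ne0$;
- the states $(x',0)\in D$ with $x'\notin V_{j-4}$.

There are at most $\kappa_j$ landmarks. From any state in $D\setminus\{o\}$, the mean time until a landmark is reached or the race stops is at most $2nR^{j-4}$. To see this, first wait fewer than $q_j$ steps until the clock reads zero. If the race is still running and the state is not a landmark, its first coordinate is in $V_{j-4}$. Then wait until that coordinate equals $y$, and use Lemma 3.4(a).

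Put $\ell=R^{j-3}$. By Markov's inequality on successive blocks of $4nR^{j-4}$ steps, the waiting time exceeds $\ell$ with probability at most $2^{-\lfloor R/(4n)\rfloor}$.

Divide the race into *legs*. A leg starts at a landmark and ends at the first visit to a landmark after at least $\ell$ steps, or earlier if the race stops. Count a leg of more than $2\ell$ steps as a loss. The outcomes of the legs form a Markov chain on the landmarks together with "win" and "lose".

Let $M=8n^3R^4$. Each of the following events has probability at most $1/8$:

- Hitting $o$ takes more than $M\ell=8n^3R^{j+1}$ steps, by Lemma 3.4(b).
- A losing transition occurs on the way to $o$, by Lemma 3.4(c).
- One of the first $M$ legs has more than $2\ell$ steps, by (2).

If none of them occurs, the chain wins within $M$ legs. By Lemma 3.3, it therefore wins within $\kappa_j$ legs with probability at least $(8\kappa_jM)^{-\kappa_j}\ge R^{-5\kappa_j}$. Those legs take at most $2\kappa_j\ell\le R^{j-2}$ steps. ∎

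**Lemma 3.7.** *There is $t_1\le3n^2$ such that every $c$-perturbation started in $S_5$ satisfies $P(X_{t_1}=y)\ge R^{-7n}$.*

**Proof.** By (F2), an unperturbed excursion from $y$ has length at most $2n$ with probability at least $1/2$. If the first $n$ excursions all have this property, the chain visits $y$ at some time in $[n,3n)$. Hence some $p\in[n,3n)$ satisfies
$$K^p(y,y)\ge2^{-n}/(2n)\ge4^{-n}.$$

Let $x\in S_5$. By Lemma 3.4(b) with $q=p$, the chain with matrix $K^p$ hits $y$ from $x$ in mean time at most $3n^2R^5$. By Lemma 3.3, it does so within $n$ steps with probability at least $(48n^3R^5)^{-n}\ge R^{-6n}$. Requiring it to stay at $y$ afterwards gives $K^{np}(x,y)\ge R^{-6n}4^{-n^2}$.

Take $t_1=np$. A perturbation reduces the probability of each path of this length by at most a factor $c^{3n^2}$, and $4^{n^2}c^{3n^2}\le R^n$. ∎

**Proof of Theorem 3.1.** Let $J\ge5$ be least with $R^{J-3}\ge\tau$. Then $R^J\le R^5\tau=c^{40n}\tau$.

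From any start, the unperturbed chain is at $y$ at time $2nq_J\tau\le R^{J-2}$ with probability at least $1/n-2^{-2n}\ge1/(2n)$. Apply Lemma 3.5(b) with $\kappa=n$ to the race on all $q_J$-clocked states in which transitions into $o$ win and none lose. It follows that every $c$-perturbation is in $S_J$ after $W_J$ steps with probability at least $R^{-6n}$.

Next apply Lemma 3.6 for $j=J-1,\dots,5$, skipping every $j$ with $S_{j+1}=S_j$. Fewer than $n$ indices remain. Each state belongs to $V_{j+2}\setminus V_{j-4}$ for at most six values of $j$, and $q_j/q_{j+2}\le1+q_j-q_{j+2}$. The sum of $\kappa_j$ over the remaining indices is therefore at most $6n+n+2n=9n$. Finally apply Lemma 3.7.

This schedule has a deterministic length, which is at most $3n^2+\sum_{j=5}^JW_j\le R^J$. It ends at $y$ with probability at least
$$R^{-6n-54n-7n}=c^{-536n^2}.$$
It can begin from any state, so for $t\ge R^J$ we may begin it at the time that makes it end at $t$. ∎

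### 3.3 Uniform Convergence Bound

**Theorem 3.8 (Upper Bound).** *Let $T_+=\tau\alpha^{-1200Nn^2}$. For every system in $\mathcal S(N,n,\alpha,\tau)$, the chains $\{b_t\}$ and $\{z_t\}$ have mixing time at most $T_+$. For every $\epsilon>0$,*
$$P\Big(\sup_{f\in\mathcal F}|err_S^T(f)-err_\pi(f)|\ge\epsilon\Big)\le2|\mathcal F|\exp\Big(-\frac{2T\epsilon^2}{9T_+}\Big).$$

**Proof.** Let $c=\lceil1/\alpha\rceil\le\alpha^{-2}$ and $t_0=c^{40n}\tau$. In each round, reveal the moves of the agents one at a time, without revealing the feedback. Given $b_t$ and the feedback of the agents other than $i$, the moves of agents $1,\dots,i-1$ are independent of $h_t^i$. By (1), every value of $h_t^i$ therefore has conditional probability at least $\alpha$ just before the move of agent $i$ is revealed. The conditional law of that move is a mixture of the rows $M^i_k(b_t^i,\cdot)$ with weights in $[\alpha,1]$. Since $|\mathbb H|\le c$, it is within a factor $c$ of $K_i(b_t^i,\cdot)$.

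Let $y_i$ be a state of largest stationary probability for $K_i$. Define
$$v_0^i=\mathbf 1_{\{y_i\}},\qquad v^i_{t+1}(x)=\min_\nu\sum_{x'}\nu(x')v_t^i(x'),$$
where $\nu$ ranges over the probability vectors within a factor $c$ of $K_i(x,\cdot)$. The minimizers define a $c$-perturbation, so Theorem 3.1 gives $v^i_{t_0}\ge c^{-540n^2}$.

Integrating out the moves in the order $N,\dots,1$ shows that $\prod_iv^i_{t_0-t}(b^i_t)$, $0\le t\le t_0$, is a submartingale. Hence
$$P\big(b_{t_0}=(y_1,\dots,y_N)\mid b_0\big)\ge\lambda:=c^{-540Nn^2}.$$
Two copies of the system can thus be coupled with probability at least $\lambda$ in every block of $t_0$ rounds. This gives $t_{\rm mix}\le2t_0/\lambda$. The mixing time of $\{z_t\}$ is at most $t_{\rm mix}+1\le T_+$.

Paulin (2015, Section 2) proves that, for a stationary chain with mixing time at most $t$, the average of a $[0,1]$-valued function over $T$ steps deviates from its mean by $\epsilon$ or more with probability at most $2\exp(-2T\epsilon^2/(9t))$. A union bound finishes the proof. ∎

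**Remark.** The theorem also gives $\beta(z,m)\le2^{-\lfloor m/T_+\rfloor}$ for the mixing rate in the covering-number bound of Tian et al. The same coupling shows that any sequence of kernels within a factor $c$ of $K$ forgets its initial state in time $\tau c^{O(n^2)}$. For this class of perturbations, that is a quantitative answer to Problem 4.1(1) of Saloff-Coste and Zúñiga (2010).

## 4 Lower Bounds for ABP

We now show that the exponent in Theorem 3.8 has the right order. The loss in this section is the fraction of agents whose next behavior is mispredicted.

**Theorem 4.1 (Lower Bound).** *Let $N\ge2$, $n\ge600$, $\alpha\le1/8$ and $\tau\ge2^n$, and put $T_-=\tau\alpha^{-Nn^2/3000}$. There are two systems in $\mathcal S(N,n,\alpha,\tau)$, differing only in the distribution of users, and a class $\mathcal F=\{f_0,f_1\}$ with the following properties.*

*(a) Both systems have $t_{\rm mix}>T_-$.*

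*(b) If $T\le T_-$, every algorithm that selects $\hat f\in\mathcal F$ from $S$ has $err_\pi(\hat f)-\min_{\mathcal F}err_\pi>0.3$ with probability at least $0.24$ in one of the systems.*

*(c) If $T\le T_-$, every estimate of $err_\pi(f_1)$ from $S$ is off by more than $0.15$ with probability at least $0.24$ in one of the systems.*

We first construct the agents, then the platform, and then show that the log stays in one of two regimes.

### 4.1 Constructing the Agents

Let $\mathbb H=\{0,1\}$, $m=\lfloor n/9\rfloor$, $L=8m$ and $\rho=2^{n-1}/\tau\le1/2$. All agents are identical. An agent has a *main track* with one state at each position in $\mathbb Z_L$, and a *side lane* $1',\dots,m'$, in which $r'$ has position $r$. It moves as follows.

- From main state $0$, it goes to $1'$ with probability $\rho$, and otherwise to main state $1$.
- From main state $r\ne0$, it goes to main state $r+1$.
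- From $r'$, it *advances* with probability $1$ under feedback $1$, and with probability $\alpha$ under feedback $0$. Otherwise it drops to main state $r+1$.
- Advancing leads from $r'$ to $(r+1)'$ when $r<m$. From $m'$ it leads to main state $m+2$, and this move is called a *slip*.

To have exactly $n$ behaviors, replace main state $1$ by $n-9m+1$ copies, entered with equal probabilities. A slip increases the position by two, and every other move increases it by one. Feedback has no effect on the main track.

**Lemma 4.2.** *These agents satisfy (A.1), and their open-loop mixing time is at most $\tau$.*

**Proof.** Under either feedback, every state lies on a cycle through $0$, and there are such cycles of lengths $L$ and $L-1$. This gives (A.1).

In open loop, the laps from $0$ to $0$ are independent. Each contains a slip with probability $p=\rho((1+\alpha)/2)^m\in[\rho2^{-m},1/2]$. Run two independent copies. The difference between the times of their $r$th visits to $0$ is a symmetric random walk in $r$. It starts within $L$ of zero, and it moves by $\pm1$ with total probability $2p(1-p)\ge p$.

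Its absolute value reaches $0$ or $8L$ after at most $8L^2/p$ laps on average, and reaches $0$ first with probability at least $7/8$. The copies therefore meet within $65L^3/p$ rounds with probability at least $3/4$. Finally, $65L^3/p\le130n^32^{m-n}\tau\le\tau$. ∎

An agent in the side lane is *pushed* if it receives feedback $1$ with probability $1-\alpha$, and *held* if it does so with probability $\alpha$. The respective probabilities of advancing are
$$a=1-\alpha+\alpha^2,\qquad s=2\alpha-\alpha^2.$$
Since $\alpha\le1/8$, we have $s/a\le2\alpha/(1-\alpha)\le\sqrt\alpha$. Define
$$\gamma=\frac{\rho a^m}{2L},\qquad\Lambda=\frac{(a/s)^m}{128L}\ge\alpha^{-m/4}, \tag{4}$$
where the inequality uses $8^{m/4}\ge1024m$ for $m\ge66$.

Each state has a *weight* for each of the two roles.

For a pushed agent, the weight of $x$ is $1+\gamma e(x)$, where $e(x)$ is the mean time to the next slip under perpetual pushing. Since $e(x)\le L+L/(\rho a^m)\le1/\gamma$, this weight lies in $[1,2]$.

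For a held agent, main states have weight $1$, and $r'$ has weight $1+2\Lambda s^{m-r+1}$. All weights lie in $[1,\Lambda^2]$.

Suppose an agent of weight $g$ makes one move. If the move is not a slip, let $G$ be the new weight in the same role. If it is a slip, let $G=1$ for a pushed agent and $G=1+2\Lambda$ for a held one. Then
$$EG\le(1-\gamma/2)\,g\ \ \text{if pushed},\qquad EG\le(1+\gamma/32)\,g\ \ \text{if held}. \tag{5}$$
Indeed, a pushed agent has $EG=g-\gamma$. A held agent has $EG=g$, except at state $0$, where $EG=1+2\Lambda\rho s^m=1+\gamma/32$.

### 4.2 Constructing the Platform

Arrange the agents in $Q=\lfloor N/2\rfloor$ ordered pairs. If one agent is left over, it is always held and contributes no weight. Let $d_j\in\mathbb Z_L$ be the position of the first agent of pair $j$ minus that of the second.

A *plan* for a profile $b$ consists of a sign $\xi\in\{+1,-1\}$ and integers $w_1,\dots,w_Q$ with
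$$w_j\equiv d_j-2m\xi\pmod L.$$
The plan assigns roles that tend to move each $w_j$ toward zero. If $w_j>0$, the first agent is held and the second is pushed. If $w_j<0$, these roles are reversed. If $w_j=0$, both agents are held.

The *cost* of pair $j$ is $\Lambda^{|w_j|}$ times the weights of its two agents. The cost of a plan is the product of the costs of its pairs. Let $U_\xi(b)$ be the least cost of a plan with sign $\xi$, and let $U=\min(U_{+1},U_{-1})$.

In each round, the platform chooses uniformly among the finitely many plans of cost $U(b_t)$. Given the plan, it sends independent feedback bits. In system $\theta\in\{0,1\}$ these are distributed as follows:

- An agent in the side lane is pushed or held according to its role.
- If $\xi=+1$, an agent on the main track receives a fair bit.
- If $\xi=-1$, an agent on the main track receives $\theta$ with probability $1-\alpha$.

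The user $u_t$ supplies the tie-breaking variable and separate coins for each of these cases. Thus $\eta$ is the same deterministic function in both systems, and only the law of the coins for the last case differs.

The feedback law is a mixture of product laws whose marginal probabilities lie in $[\alpha,1-\alpha]$. It therefore satisfies (A.2) and (1), and both systems belong to $\mathcal S(N,n,\alpha,\tau)$. They have the same behavior chain. Exchanging the two agents in every pair is a symmetry of this chain, and it reverses the sign of the chosen plan.

**Lemma 4.3.** $E[U(b_{t+1})\mid b_t]\le(1-\gamma/32)\,U(b_t)+\gamma\Lambda^{(m+5)Q}$.

**Proof.** Condition on the chosen plan. We obtain a plan for $b_{t+1}$ by keeping $\xi$, adding one to $w_j$ if the first agent of pair $j$ slips, and subtracting one if the second slips.

We claim that the new cost of pair $j$ is at most $\Lambda^{|w_j|}GG'$, where $w_j$ is the old value and $G,G'$ are the variables in (5) for its two agents. There are five cases.

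- If neither agent slips, equality holds.
- If both slip, $w_j$ is unchanged. The new weights have product at most $2$, whereas $GG'\ge1+2\Lambda$.
- If only a pushed agent slips, $|w_j|$ decreases by one and its partner remains held. Its own new weight is at most $2\le\Lambda$.
- If only a held agent slips and $w_j\ne0$, then $|w_j|$ increases by one and the roles are unchanged. Its new weight is $1$, and $\Lambda\le1+2\Lambda$.
- If exactly one agent slips and $w_j=0$, the new cost is at most $2\Lambda\le GG'$.

This proves the claim. The moves are independent given the plan. If $Q'$ of the $w_j$ are nonzero, then $Q'$ agents are pushed, and (5) gives
$$EU(b_{t+1})\le U(b_t)\exp(-\gamma Q'/2+\gamma Q/16).$$
For $Q'\ge Q/4$, the exponential is at most $e^{-\gamma/16}\le1-\gamma/32$.

For $Q'<Q/4$, reduce each $w_j$ modulo $L$ to absolute value at most $4m$. The resulting plan shows that $U(b_t)\le\Lambda^{4mQ'+4Q}\le\Lambda^{(m+4)Q}$. By convexity,
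$$e^{\gamma Q/16}-(1-\gamma/32)\le\gamma e^{Q/16}\le\gamma\Lambda^Q.$$
The lemma follows in this case too. ∎

### 4.3 Generalization Lower Bound

The two regimes of the system are the sets $A_\xi=\{b:U_\xi(b)\le\Lambda^{(2m-1)Q}\}$.

**Lemma 4.4.** *The sets $A_{+1}$ and $A_{-1}$ are disjoint, and on $A_\xi$ the platform chooses sign $\xi$. For $T\le T_-$ and each $\xi$, the stationary chain satisfies $P(b_1,\dots,b_{T+1}\in A_\xi)\ge0.49$.*

**Proof.** Let $\Delta_\xi(b)$ be the sum over $j$ of the circular distance from $d_j$ to $2m\xi$ in $\mathbb Z_L$. Then $U_\xi\ge\Lambda^{\Delta_\xi}$. The points $2m$ and $-2m$ are antipodal, so $\Delta_{+1}+\Delta_{-1}=4mQ$. On $A_\xi$ we therefore have
$$\Delta_\xi\le(2m-1)Q,\qquad\Delta_{-\xi}\ge(2m+1)Q.$$
This proves the first sentence of the lemma. One round changes $\Delta_\xi$ by at most $Q$, so the chain also cannot pass directly from one regime to the other.

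Taking stationary expectations in Lemma 4.3 gives $EU(b_1)\le32\Lambda^{(m+5)Q}$. By the same lemma,
$$U(b_t)+(T+1-t)\gamma\Lambda^{(m+5)Q},\qquad1\le t\le T+1,$$
is a nonnegative supermartingale. The maximal inequality yields
$$P\big(b_t\notin A_{+1}\cup A_{-1}\text{ for some }t\le T+1\big)\le(32+\gamma T)\,\Lambda^{-(m-6)Q}.$$

Since $\gamma\le\rho$, we have $32+\gamma T\le2^n\alpha^{-Nn^2/3000}$. Since $m\ge\max(66,n/10)$ and $Q\ge N/3$, inequality (4) gives $\Lambda^{-(m-6)Q}\le\alpha^{Nn^2/1320}$. As $Nn\ge1200$, the product is at most $2^n\alpha^{n/2}\le2^{-n/2}<0.02$. By symmetry, the remaining probability is shared equally by the two regimes. ∎

**Proof of Theorem 4.1.** Each regime has stationary probability at most $1/2$. If $t_{\rm mix}\le T_-$, then taking $T=t_{\rm mix}$ would give
$$P(b_1\in A_{+1},\ b_{T+1}\in A_{+1})\le\tfrac12\big(\tfrac12+\tfrac14\big)<0.49.$$
This contradicts Lemma 4.4 and proves (a).

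Call an agent *regular* if it is on the main track at a nonzero position. For a regular agent with feedback $k$, let $f_k$ predict the next main state, which is always correct. In every other case, let $f_k$ predict no change, which is always wrong.

Let $\mu$ be the stationary mean fraction of regular agents. A lap has at least $L-1$ rounds, of which at most $m+1$ are not regular, so $\mu\ge6/7$. By symmetry, each sign of the plan contributes $\mu/2$ to this mean. In system $\theta$, therefore,
$$err_\pi(f_\theta)=1-\frac\mu4-\frac{\mu(1-\alpha)}2,\qquad err_\pi(f_{1-\theta})=1-\frac\mu4-\frac{\mu\alpha}2.$$
These values differ by $\mu(1-2\alpha)/2\ge9/28>0.3$. Consequently, each choice of $\hat f$ fails in one of the systems, and so does each value of an estimate of $err_\pi(f_1)$.

Every sample whose profiles all lie in $A_{+1}$ has the same probability in both systems. By Lemma 4.4, these samples have total probability at least $0.49$. The two failure probabilities of any algorithm, randomized or not, thus sum to at least $0.49$. This proves (b) and (c). ∎

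**Remark.** The exponent $540n^2$ in Theorem 3.1 cannot be replaced by $o(n^2)$ for any fixed $c\ge8$. Otherwise the proof of Theorem 3.8, with $N=2$ and $\alpha=1/c$, would contradict Theorem 4.1(a). A fixed perturbation costs only $c^{O(n)}$ in stationary probability, so the quadratic exponent comes from time dependence. In ABP, a second agent is enough to supply the clock.

## 5 Conclusion and Future Work

Feedback can slow generalization in ABP by a factor $\alpha^{-\Theta(Nn^2)}$, and by no more. The smallest transition probability can be removed from the bounds of Tian et al., but the exponential dependence on $Nn^2$ cannot be removed without further assumptions.

Our lower bound concerns risk estimation and selection within a class, which are the tasks covered by those bounds. It does not apply to learners that may output a predictor outside the class. It also requires $\tau\ge2^n$ and uses nearly periodic agents. The sharp exponent remains open when $\tau$ is polynomial in $n$, and when every agent repeats its behavior with probability at least $1/2$.

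| Notation | Meaning |
|---|---|
| $N$, $n$ | Number of agents, and of behaviors per agent |
| $\alpha$ | Lower bound on conditional feedback probabilities |
| $\tau$, $t_{\rm mix}$ | Open-loop mixing bound, and closed-loop mixing time |
| $c$, $R$ | Perturbation factor, and scale ratio $c^{8n}$ |
| $y$, $o$ | Most probable state, and the clocked state $(y,0)$ |
| $V_j$, $q_j$, $S_j$ | Vertices, period, and cyclic class of $y$ in $G_j$ |
| $W_j$ | Time allotted to the descent into $S_j$ |
| $L$, $m$, $\rho$ | Track length, lane length, and lane entry probability |
| $Q$, $U$, $A_\xi$ | Number of pairs, least cost of a plan, and regime $\xi$ |

*Table 1: Notation.*
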